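# A short proof of the average-case bound for Fisher's linear discriminant in randomly projected data spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Durrant and Kabán bounded the estimated error of Fisher's Linear Discriminant, averaged over a Gaussian random projection of the data. This paper gives a short, self-contained proof of their bound, with the same constants and for arbitrary positive definite class and model covariances. The linear equation defining the classifier reduces the problem to the length of one orthogonally projected vector, and Jensen's inequality then bounds the average. No eigenvalue of a random matrix has to be estimated. The argument also closes a gap in the original proof, which treats the projection matrix as orthonormal in one step and as Gaussian in another.

## 1. Introduction

Random projection is an inexpensive way to reduce the dimension of a learning problem, and one would like to know what it costs in accuracy. For Fisher's Linear Discriminant (FLD), Durrant and Kabán [1, Theorem 2.1] gave a bound on the average estimated error that decreases exponentially with the projection dimension and requires no sparsity.

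Their work extends that of Haupt et al. [2] on identifying a signal among known prototypes. A companion paper [3] gives a bound of the same form with a different covariance factor. Later work [4, 5] gives different bounds, in which an effective dimension replaces the ambient one. I know of no earlier proof of the theorem simpler than that in [1].

That proof controls the spectra of the projected covariance matrices, using the Poincaré separation theorem and a lemma on eigenvalues of projected matrix products. The proof below stays in the data space. Its starting point is that, if $\mathbf w$ is the normal vector of the classifier and $\hat\Sigma$ the model covariance, then $\hat\Sigma\mathbf w$ has the same projection as the difference of the estimated means.

### 1.1. The supervised learning problem

A query point $\mathbf x_q\in\mathbb R^d$ has label $y_q\in\{0,1\}$, with $\pi_y=\Pr[y_q=y]$. Class $y$ has mean $\mu_y$ and positive definite covariance $\Sigma_y$. It is sub-Gaussian in the sense of [1, Section 3.1.1]:

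$$\mathrm E\left[e^{\mathbf v^T(\mathbf x_q-\mu_y)}\,\middle|\,y_q=y\right]\leqslant e^{\mathbf v^T\Sigma_y\mathbf v/2}\qquad\text{for all }\mathbf v\in\mathbb R^d. \tag{1.1}$$

The training set is fixed. It supplies estimated means $\hat\mu_0,\hat\mu_1$ and a positive definite model covariance $\hat\Sigma$. Put $\mathbf m=\hat\mu_1-\hat\mu_0$. Assume $\mathbf m\neq0$, since otherwise the bound to be proved equals 1.

### 1.2. Fisher's Linear Discriminant

Let $R$ be a $k\times d$ matrix of rank $k$ with $R\mathbf m\ne0$. On the projected data, FLD has parameters $R\hat\mu_y$ and $R\hat\Sigma R^T$, so its decision rule is

$$\hat h^R(R\mathbf x_q)=\mathbf 1\left\{\mathbf w^T\left(\mathbf x_q-\frac{\hat\mu_0+\hat\mu_1}{2}\right)>0\right\},\qquad \mathbf w=R^T(R\hat\Sigma R^T)^{-1}R\mathbf m. \tag{1.2}$$

Durrant and Kabán split their bound on the error of this rule into two parts. The *estimation error* accounts for the differences $\hat\mu_y-\mu_y$. The *estimated error*, which is the subject of their theorem, is the part obtained on replacing $\mu_y$ by $\hat\mu_y$. In the present notation their definition [1, (2.3) and (2.5)] reads

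$$\hat B(R)=\sum_{y=0}^1\pi_y\exp\left(-\frac{(\mathbf w^T\mathbf m)^2}{8\,\mathbf w^T\Sigma_y\mathbf w}\right). \tag{1.3}$$

They also use $\alpha_y^R=(-1)^y\,\mathbf w^T(\hat\mu_0+\hat\mu_1-2\mu_y)$, which is positive when $\mu_y$ lies strictly on the correct side of the decision boundary.

### 1.3. Random Projection

From now on $1\leqslant k\leqslant d$, and $R$ has i.i.d. $\mathcal N(0,1/d)$ entries, independent of the query. Almost surely $R$ has rank $k$ and $R\mathbf m\neq0$, so that $\mathbf w\ne0$. Let $P$ be the orthogonal projector of $\mathbb R^d$ onto the row space of $R$.

The following lemma combines two standard devices. One exchanges a random subspace for a random vector, as in Dasgupta and Gupta [6]. The other compares with a Gaussian through Jensen's inequality; see Tropp [7] for a matrix version.

**Lemma 1.1.** *For all $\mathbf x\in\mathbb R^d$ and $t\geqslant0$,*

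$$\mathrm E_R\,e^{-t\|P\mathbf x\|^2}\leqslant\left(1+2t\|\mathbf x\|^2/d\right)^{-k/2}.$$

*Proof.* For orthogonal $U$, the matrix $RU$ has the law of $R$ and has projector $U^TPU$. Hence the left side depends on $\mathbf x$ only through its norm. It equals $f(\|\mathbf x\|^2)$, where $f(s)=\mathrm E_R\,e^{-ts\|P\mathbf e_1\|^2}$ is convex. Draw $\mathbf z\sim\mathcal N(0,\frac{\|\mathbf x\|^2}{d}I_d)$ independently of $R$. Since $\mathrm E\|\mathbf z\|^2=\|\mathbf x\|^2$, Jensen's inequality gives

$$f(\|\mathbf x\|^2)\leqslant \mathrm E_{\mathbf z}f(\|\mathbf z\|^2)=\mathrm E_R\,\mathrm E_{\mathbf z}\,e^{-t\|P\mathbf z\|^2}=\left(1+2t\|\mathbf x\|^2/d\right)^{-k/2}.$$

The last step holds because, for fixed $P$, the variable $\|P\mathbf z\|^2$ is $\|\mathbf x\|^2/d$ times a $\chi^2_k$ variable. □

## 2. Results

**Theorem 2.1** (Durrant and Kabán [1])**.** *In the setting above, let $c_y=\lambda_{\min}(\hat\Sigma^{-1})/\lambda_{\max}(\Sigma_y\hat\Sigma^{-1})$. The estimated error satisfies*

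$$\mathrm E_R\,\hat B(R)\leqslant\sum_{y=0}^1\pi_y\exp\left(-\frac k2\log\left(1+\frac{c_y}{4d}\,\|\hat\mu_1-\hat\mu_0\|^2\right)\right). \tag{2.1}$$

*The same bound holds for the estimated misclassification probability, that is, for*

$$\Pr\nolimits_{R,\mathbf x_q}\left[\hat h^R(R\mathbf x_q)\neq y_q\,\middle|\,\alpha_0^R>0,\ \alpha_1^R>0\right]$$

*evaluated at $\mu_y=\hat\mu_y$.*

#### 2.0.1. Remark

The statement in [1] denotes the estimated error by the conditional probability above, while the proof there bounds $\mathrm E_R\hat B(R)$. Theorem 2.1 covers both, and (2.1) assumes nothing about $\mu_y$ or $\alpha_y^R$. The word "estimated" is essential: with arbitrary true means the conditional probability can exceed the bound, as Section 2.5 shows.

### 2.1. Structure of paper

Section 2.2 recalls the Chernoff bound, which is needed only for the second assertion of the theorem. Section 2.3 completes the proof. The remaining sections are supplements, treating the companion bound, the role of the conditioning, and the error for arbitrary true means.

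### 2.2. Bound on a half-space in the data space

**Lemma 2.2.** *For $\mathbf v\neq0$ and $a\geqslant0$,*

$$\Pr\left[\mathbf v^T(\mathbf x_q-\mu_y)\geqslant a\,\middle|\,y_q=y\right]\leqslant\exp\left(-\frac{a^2}{2\,\mathbf v^T\Sigma_y\mathbf v}\right).$$

*Proof.* By Markov's inequality and (1.1), the probability is at most $\exp(-sa+s^2\mathbf v^T\Sigma_y\mathbf v/2)$ for every $s\geqslant0$. Take $s=a/(\mathbf v^T\Sigma_y\mathbf v)$. □

### 2.3. Bound on two-class FLD in the projected space

*Proof of Theorem 2.1.* By (1.2), $R\hat\Sigma\mathbf w=R\mathbf m$. Thus $\hat\Sigma\mathbf w-\mathbf m$ is orthogonal to the row space of $R$, which contains $\mathbf w$, and so

$$P\mathbf m=P\hat\Sigma\mathbf w,\qquad \mathbf w^T\mathbf m=\mathbf w^T\hat\Sigma\mathbf w>0. \tag{2.2}$$

For symmetric $A$, Rayleigh's inequality says that $\mathbf w^TA\mathbf w\leqslant\lambda_{\max}(A\hat\Sigma^{-1})\,\mathbf w^T\hat\Sigma\mathbf w$. (If $\mathbf v$ attains the maximum $\lambda$ of $\mathbf v^TA\mathbf v/\mathbf v^T\hat\Sigma\mathbf v$, then $A\mathbf v=\lambda\hat\Sigma\mathbf v$, so $\lambda$ is an eigenvalue of $A\hat\Sigma^{-1}$.) Apply it with $A=\hat\Sigma^2$ and $A=\Sigma_y$, and use (2.2):

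$$\|P\mathbf m\|^2\,\mathbf w^T\Sigma_y\mathbf w\ \leqslant\ \|\hat\Sigma\mathbf w\|^2\,\mathbf w^T\Sigma_y\mathbf w\ \leqslant\ \lambda_{\max}(\hat\Sigma)\,\lambda_{\max}(\Sigma_y\hat\Sigma^{-1})\,(\mathbf w^T\hat\Sigma\mathbf w)^2\ =\ \frac{(\mathbf w^T\mathbf m)^2}{c_y}. \tag{2.3}$$

Hence $\hat B(R)\leqslant\sum_y\pi_y\,e^{-c_y\|P\mathbf m\|^2/8}$, and Lemma 1.1 with $t=c_y/8$ gives (2.1).

For the second assertion, (1.2) shows that a query from class $y$ is misclassified only if

$$(-1)^y\,\mathbf w^T(\mathbf x_q-\hat\mu_y)\geqslant\tfrac12\mathbf w^T\mathbf m. \tag{2.4}$$

When $\mu_y=\hat\mu_y$, Lemma 2.2 therefore bounds the error probability given $R$ by $\hat B(R)$. In this case $\alpha_y^R=\mathbf w^T\mathbf m>0$ almost surely, so the conditioning has no effect and (2.1) applies. □

#### 2.3.1. Remark

This proof shares three elementary tools with [1]: the Chernoff bound, Rayleigh's inequality and the $\chi^2$ moment generating function. The identities (2.2) remove the need for square roots and eigenvalues of projected matrices, and with them Lemmas 2.4, 3.2 and 3.3 of [1].

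They also remove the question of whether the rows of $R$ are orthonormal. The step from (2.7) to (2.8) in [1] assumes $RR^T=I$. When $\hat\Sigma=\Sigma_y=I$ that step asserts $\|R\mathbf m\|\leqslant\|P\mathbf m\|$, which fails with positive probability for Gaussian $R$. The final step in [1] needs $\|R\mathbf m\|^2$ to be a multiple of a $\chi^2_k$ variable, which fails for orthonormal rows. Section 2.3.1 of [1] treats non-orthonormal rows using a theorem of De Bruijn and concentration of singular values, but obtains a high-probability estimate with a weaker constant. Here only the row space of $R$ matters, so (2.1) holds as stated both for Gaussian $R$ and for its orthonormalisation.

### 2.4. Relation to Theorem 4.8 in [3]

The companion bound, as restated in [1, (2.22)] with $\mu_y=\hat\mu_y$, replaces $c_y$ by $g_y/\lambda_{\max}(\Sigma_y)$. Here $g_y=4\kappa_y/(1+\kappa_y)^2$, and $\kappa_y$ is the ratio of the largest to the smallest eigenvalue of $\Sigma_y\hat\Sigma^{-1}$. This bound follows by changing only the second inequality of (2.3).

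The tool, as in [3], is Kantorovich's inequality [8, Section 7.4]: if $Q$ is positive definite with extreme eigenvalues in ratio $\kappa$, then

$$(\mathbf v^TQ^{-1}\mathbf v)(\mathbf v^TQ\mathbf v)\leqslant\frac{(1+\kappa)^2}{4\kappa}\,\|\mathbf v\|^4.$$

Taking $Q=\hat\Sigma^{-1/2}\Sigma_y\hat\Sigma^{-1/2}$ and $\mathbf v=\hat\Sigma^{1/2}\mathbf w$ gives the required replacement:

$$\|\hat\Sigma\mathbf w\|^2\,\mathbf w^T\Sigma_y\mathbf w\leqslant\lambda_{\max}(\Sigma_y)\,(\mathbf w^T\hat\Sigma\Sigma_y^{-1}\hat\Sigma\mathbf w)(\mathbf w^T\Sigma_y\mathbf w)\leqslant\frac{\lambda_{\max}(\Sigma_y)}{g_y}\,(\mathbf w^T\hat\Sigma\mathbf w)^2.$$

### 2.5. The mean flipping problem

The condition $\alpha_y^R>0$ excludes projections that put a true mean on the wrong side of the boundary. The notation of [1] might suggest that, under this condition, the bound holds for the actual error with arbitrary true means, or for the conditional average of $\hat B(R)$. The following example rules out both readings.

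Take $d=2$, $k=1$ and Gaussian classes with $\hat\Sigma=\Sigma_0=\Sigma_1=I$. Let $\hat\mu_1=-\hat\mu_0=(L,0)^T$ with $L>0$, and $\mu_1=-\mu_0=\nu$. The right side of (2.1) is $(1+L^2/2)^{-1/2}$, which tends to 0 as $L\to\infty$.

The row space is spanned by $\mathbf u=(\cos\phi,\sin\phi)^T$ with $\phi$ uniform on $(-\pi/2,\pi/2)$, and $\mathbf w=(2L\cos\phi)\,\mathbf u$. Both $\alpha_y^R$ have the sign of $\mathbf u^T\nu$. Given $R$, the actual error is $\Phi(-\mathbf u^T\nu)$, where $\Phi$ is the standard normal distribution function, and $\hat B(R)=\exp(-\frac12L^2\cos^2\phi)$.

1. If $\nu=(1,0)^T$, the condition holds almost surely, yet the actual error is at least $\Phi(-1)$ for every $L$.
2. If $\nu=(-1,1/L)^T$, the condition is $\tan\phi>L$. This event has positive probability, and on it $\hat B(R)>e^{-1/2}$.

### 2.6. Corollary to the proof of Theorem 2.1

A bound on the actual error must therefore involve $\hat\mu_y-\mu_y$. The same proof gives one without any conditioning. It reduces to the bound of Theorem 2.1 when the true and estimated means agree.

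**Corollary 2.3.** *Let $\delta_y=\|\Sigma_y^{-1/2}(\hat\mu_y-\mu_y)\|$. Then*

$$\Pr\nolimits_{R,\mathbf x_q}\left[\hat h^R(R\mathbf x_q)\neq y_q\right]\leqslant\sum_{y=0}^1\pi_y\,e^{\delta_y/2}\left(1+\frac{c_y\|\hat\mu_1-\hat\mu_0\|^2}{4d\,(1+\delta_y)}\right)^{-k/2}.$$

*Proof.* Fix $R$ and $y$. Put $\sigma=(\mathbf w^T\Sigma_y\mathbf w)^{1/2}$, $r=\mathbf w^T\mathbf m/(2\sigma)$ and $b=\max(r-\delta_y,0)$. By Cauchy–Schwarz, $|\mathbf w^T(\hat\mu_y-\mu_y)|\leqslant\sigma\delta_y$. Hence the error in class $y$ is at most $e^{-b^2/2}$, by (2.4) and Lemma 2.2 if $b>0$, and trivially if $b=0$. By (2.3) and Cauchy–Schwarz again,

$$\tfrac14c_y\|P\mathbf m\|^2\leqslant r^2\leqslant(b+\delta_y)^2\leqslant(b^2+\delta_y)(1+\delta_y).$$

Thus $e^{-b^2/2}\leqslant e^{\delta_y/2}e^{-t\|P\mathbf m\|^2}$ with $t=c_y/(8(1+\delta_y))$. Apply Lemma 1.1 and average over the classes. □

## 3. Discussion and future work

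When $\hat\Sigma=\Sigma_y=I$ one has $\hat B(R)=e^{-\|P\mathbf m\|^2/8}$, so Lemma 1.1 is exactly the isotropic case of (2.1). The passage from that case to arbitrary, misspecified covariances costs only the two lines (2.2) and (2.3).

Those lines hold for any matrix $R$ as in Section 1.2. To extend the theorem to sparse or structured projections, it would therefore suffice to bound $\mathrm E\,e^{-t\|P\mathbf m\|^2}$ for their row spaces. Lemma 1.1 relies on rotational invariance and does not cover them.
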